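# Factuality Testing by Temperature Response: Near-Optimal Token-Entropy Tests without Token Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed language models often return text and hide token probabilities, which many hallucination scores require. We show that one standard score, the total token entropy of the greedy answer, can be read from how that answer's frequency changes with temperature. We assume that the model samples exactly from its tempered next-token distributions. For every model with $V$ tokens and answer length $L$, $\tilde O(e^\theta\log^2(VL)/\varepsilon^2)$ generations decide whether the score is at most $\theta$ or at least $\theta+\varepsilon$. The calibrated test has finite-sample, distribution-free Type I error control.

Suppose that the probability of a correct answer is a nonincreasing Lipschitz function of the score capped at $\theta$. With $k$ generations, the Type II error then exceeds that of the best white-box test by $\tilde O(e^{\theta/2}\log(VL)/\sqrt k)$, plus a calibration term. We prove two lower bounds for tests that see a question only through its answers. First, the dependence on $\theta$, $V$ and $k$ is optimal up to powers of $\log(k\log V)$, for $4\le\theta\le\log V$ and $k\le e^{\sqrt{\log V}}$. Second, any single temperature can leave the power at $\alpha+o(1)$ after $V^{1/20}$ generations, on instances where two temperatures and polylogarithmically many generations give power tending to one.

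For one-token answers of unrestricted entropy, temperature lowers the cost of constant-accuracy entropy estimation from $\Theta(V/\log V)$ to $\tilde\Theta(\sqrt V)$.

## 1 Introduction

A language model used in a high-stakes setting should withhold answers that are likely to be wrong, and the rate at which wrong answers slip through should be controlled. FactTest (Nie et al., 2024) achieves this by calibrating a threshold on a certainty score. Its Type I guarantee holds for any score. Its power depends on the quality of the score, which its analysis takes as an assumption.

That assumption is hardest to meet for closed models. Without token probabilities, one can estimate entropy from repeated generations, or compute it with an open proxy model, as FactTest does for GPT-4o mini. A proxy carries no power guarantee. Repeated sampling meets a known barrier: estimating an entropy on $V$ outcomes takes order $V/\log V$ samples (Valiant and Valiant, 2011; Wu and Yang, 2016). How many generations, then, does a black-box test need to match a white-box one?

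The barrier concerns samples from one fixed distribution, whereas an API also lets the user set the temperature. Suppose that some probability is spread over $N$ rare tokens. Slight cooling drains it at a rate proportional to $\log N$, and the greedy answer becomes more frequent. This response reveals the entropy of the tail even if no rare token is seen twice.

**Our contributions are as follows.** All of them assume exact tempered sampling.

- We estimate the token entropy of the greedy answer, capped at $\theta$, with error $\tilde O(e^{\theta/2}\log(VL)/\sqrt k)$ for every model (Theorem 1).
- We obtain a test with exact Type I control. It matches the white-box entropy test up to a small shift of the threshold. Under a monotone Lipschitz link between entropy and correctness, it approaches the best white-box test (Theorems 2 and 3).
- For tests that use a question only through its answers, we prove a nearly matching lower bound when $k\le e^{\sqrt{\log V}}$, allowing adaptive temperatures and stopping. We also prove an exponential gap in cost between one temperature and two (Theorem 4).
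- For one-token answers with no bound on the entropy, we show that the cost at constant accuracy is $\tilde\Theta(\sqrt V)$ (Theorem 5).

## 2 Factuality Testing by Temperature Response

### 2.1 Problem Formulation

Answers are strings of $L$ tokens from a vocabulary of size $V\ge3$. Shorter answers are padded deterministically. Put $\Lambda=\log(VL)$. Throughout, $C$ denotes an absolute constant, and $\tilde O$ hides powers of the logarithm of the number of generations.

For a question $q$ and prefix $u$, let $p(\cdot\mid q,u)$ be the next-token distribution at a reference temperature. Zero probabilities are allowed. A *generation at inverse temperature* $\beta>0$ is an independent answer whose tokens are drawn successively with probabilities proportional to $p(\cdot\mid q,u)^\beta$. There is no top-$k$ or top-$p$ truncation.

As in FactTest's experiments, the answer under test is the greedy one, $x=M(q)$. Ties are broken by a fixed token order. Write $p_i=p(\cdot\mid q,x_{<i})$. The *token entropy* of the answer is

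$$S=\sum_{i=1}^L H(p_i),$$

where $H$ is Shannon entropy in nats.

Let $y=1$ if $x$ is correct and $y=0$ otherwise. Put $p_y=\mathbb P(y=1)\in(0,1)$, and let $P_0,P_1$ be the laws given $y=0$ and $y=1$. A possibly randomized test $f$ accepts the answer when $f=1$. Its Type I and Type II errors are

$$\mathcal R_0(f)=P_0(f=1),\qquad \mathcal R_1(f)=P_1(f=0).$$

Let $\omega$ be the collection of all next-token distributions for $q$. Generations are independent of $y$ given $\omega$. The *white-box oracle* $f_\alpha^*$ minimizes $\mathcal R_1$ among randomized tests based on $\omega$ with $\mathcal R_0\le\alpha$. We write $\eta=\mathbb P(y=1\mid\omega)$.

### 2.2 Recovering Token Entropy from Text

A generation at $\beta$ equals $x$ with probability

$$\pi(\beta)=\prod_{i=1}^L\frac{p_i(x_i)^\beta}{\sum_v p_i(v)^\beta}.$$

Differentiating the logarithm gives

$$S=-\log\pi(1)+\frac{\pi'(1)}{\pi(1)}.\tag{1}$$

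Both terms are nonnegative, because $H(p_i)\ge-\log\max_vp_i(v)$. In particular, $S\le\theta$ implies $\pi(1)\ge e^{-\theta}$. So the answers that an entropy test would accept are frequent enough for their response to be measured.

**The estimator.** Given an integer $r\ge1$ and a width $h>0$, take the nodes

$$t_j=h\sin^2\!\Big(\frac{j\boldsymbol\pi}{2r}\Big),\qquad j=0,\dots,r,$$

where $\boldsymbol\pi=3.14\ldots$. Let $w_j$ be the derivative at $0$ of the Lagrange basis polynomial of node $t_j$. Draw $m=\lfloor k/(r+1)\rfloor$ generations at each $\beta=1+t_j$, and let $\hat\pi_j$ be the fraction equal to $x$. Set

$$\hat S=-\log\hat\pi_0+\Big(\frac{\sum_jw_j\hat\pi_j}{\hat\pi_0}\Big)_+,\tag{2}$$

with $\hat S=+\infty$ if $\hat\pi_0=0$. The estimator uses only string comparisons, and its temperatures are fixed in advance. Define its worst-case error by

$$\epsilon_k(\theta)=\sup_{\text{models},\,q}\ \mathbb E\min\{1,|\hat S\wedge\theta-S\wedge\theta|\}.$$

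**Theorem 1.** *Let $k\ge16$ and $R=1/(9\Lambda\log k)$. The following hold for every $\theta\ge0$.*

*(i) With $r=\lceil\log_2k\rceil$ and $h=R/2$,*

$$\epsilon_k(\theta)\le C\,\frac{e^{\theta/2}\,\Lambda\,\log^4k}{\sqrt k}.$$

*(ii) With only two temperatures, $r=1$ and $h=Rk^{-1/4}$,*

$$\epsilon_k(\theta)\le C\,\frac{e^{\theta/2}\,\Lambda\,\log k}{k^{1/4}}.$$

Neither estimator needs $\theta$. For $\varepsilon\le1$, apply (i) with cap $\theta+1$ and use Markov's inequality. This shows that $\tilde O(e^\theta\Lambda^2/\varepsilon^2)$ generations distinguish $S\le\theta$ from $S\ge\theta+\varepsilon$ with probability at least $2/3$.

### 2.3 Finite-sample and Distribution-free Type I Error Control

We calibrate by the order-statistic rule of Tong et al. (2018), as FactTest does. Give each question the score $T=(-\hat S,U)$, where $U$ is an independent uniform variable and pairs are ordered lexicographically. Take $n_0\ge1$ independent calibration questions from $P_0$, and put

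$$\nu=\min\{j:\ \mathbb P(\mathrm{Bin}(n_0,1-\alpha)\ge j)\le\delta\}.$$

The test $\hat f_\alpha$ accepts when $T$ exceeds the $\nu$-th smallest calibration score. It never accepts if $\nu=n_0+1$. Write

$$\Delta=\sqrt{2\log(1/\delta)/n_0}+1/n_0.$$

**Theorem 2.** *For every model and question distribution, each of the events $\mathcal R_0(\hat f_\alpha)\le\alpha$ and $\mathcal R_0(\hat f_\alpha)\ge\alpha-\Delta$ has probability at least $1-\delta$.*

This is the known calibration guarantee, restated for our score.

### 2.4 Type II Error Control

Our first power bound makes no assumption on the labels. The second uses the following counterpart of FactTest's assumption that an increasing transform of the score approximates $\eta$. Here the assumption concerns the exact white-box score, and the effect of using only $k$ generations is proved.

**Condition A$(\theta,\epsilon_\eta)$.** There is a nonincreasing 1-Lipschitz function $g:\mathbb R\to[0,1]$ with $\mathbb E|\eta-g(S\wedge\theta)|\le\epsilon_\eta$.

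**Theorem 3.** *With probability at least $1-\delta$ over the calibration data, both statements below hold.*

*(i) Let $\zeta\in(0,1]$ and $0\le s<\theta-2\zeta$. If $P_0(S\le s+2\zeta)+\epsilon_k(\theta)/\zeta+\Delta<\alpha$, then*

$$\mathcal R_1(\hat f_\alpha)\le P_1(S>s)+\epsilon_k(\theta)/\zeta.$$

*(ii) Under Condition A$(\theta,\epsilon_\eta)$,*

$$\mathcal R_1(\hat f_\alpha)-\mathcal R_1(f_\alpha^*)\le\frac{2\,\big(\epsilon_k(\theta)+\epsilon_\eta+\Delta\big)}{\alpha\,p_y(1-p_y)}.$$

The test does not use $g$ or $\theta$. Theorem 1 is uniform over questions, so these results also apply under covariate shift with a known bounded density ratio. One first applies FactTest's rejection-sampling step and then takes $n_0$ to be the number of retained questions.

## 3 Lower Bounds

A *black-box test with budget $k$* receives $M(q)$, requests generations, and makes a decision. It may choose temperatures and stop adaptively, using at most $k$ generations in expectation on each question. It does not otherwise read $q$. It may know the entire population distribution, so calibration data cannot help it.

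**Theorem 4.** *Fix $\alpha\in(0,1/2]$.*

*(i) Let $V\ge V_0(\alpha)$, $L\ge2$, $4\le\theta\le\log V$ and $1\le k\le e^{\sqrt{\log V}}$. There is an instance with $p_y=1/2$ satisfying Condition A$(\theta,0)$ on which every black-box test $f$ with budget $k$ and $\mathcal R_0(f)\le\alpha$ has*

$$\mathcal R_1(f)-\mathcal R_1(f_\alpha^*)\ge c_\alpha\min\Big\{1,\ \frac{e^{\theta/2}\log V}{\sqrt k\,\log^{3/2}(k\log V)}\Big\}.$$

*(ii) For every $\beta>0$ and all large $V$, there is an instance with $L=1$, $p_y=1/2$ and $\mathcal R_1(f_\alpha^*)=0$, satisfying Condition A$(9,0)$, with the following property. Every black-box test with budget $V^{1/20}$ that samples only at $\beta$ and has $\mathcal R_0\le\alpha$ has power at most $\alpha+o(1)$. Here $o(1)\to0$ as $V\to\infty$, uniformly in $\beta$.*

When $L$ is at most polynomial in $V$, part (i) matches the generation term of Theorem 3(ii) up to powers of $\log(k\log V)$.

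On the instances in (ii), our two-temperature test with $k=\lceil\log^5V\rceil$ has power tending to one as $V,n_0\to\infty$. Thus no choice of a single temperature can replace a comparison between two.

## 4 Extension to Diffuse Answer Distributions

Estimator (2) needs the greedy answer to recur. For a one-token answer, collisions between any two generations can take its place. Let $p_\beta\propto p^\beta$ and $K(\beta)=\sum_vp_\beta(v)^2$. Then

$$-\log K(\beta)+\frac{\beta K'(\beta)}{K(\beta)}=2H(p_\beta)-H(p_{2\beta}).\tag{3}$$

The right side telescopes along $\beta=1,2,4,\dots$, which gives the next result.

**Theorem 5.** *Let $L=1$ and $k\ge16$. There is an estimator using at most $k$ generations, at temperatures fixed in advance, such that for every $p$,*

$$\mathbb E\min\{1,|\hat H-H(p)|\}\le C\,\frac{\log V\,\log^4k}{\sqrt{k\|p\|_2}}.$$

*Conversely, for large $V$, estimating $H(p)$ within $1/2$ with probability $2/3$ for all $p$ requires $\Omega(\sqrt V)$ generations, even with adaptive temperatures.*

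Since $\|p\|_2\ge e^{-H(p)/2}\ge V^{-1/2}$, the cost at a fixed small accuracy is $\tilde\Theta(\sqrt V)$. If the API lets the user force a prefix, Theorem 5 can be applied to each $p_i$ separately. The cost of estimating $S$ is then polynomial in $L$ and exponential only in the largest single-token entropy.

**Semantic entropy admits no such worst-case gain.** Take $V$ equally likely one-token answers, and draw their meanings independently from a law $\rho$ on $d$ meanings. Temperature has no effect. As $V\to\infty$, the meanings of the greedy answer and of $k$ generations become independent samples from $\rho$, and the semantic entropy tends to $H(\rho)$. An estimator valid for all $V$ therefore inherits the $\Omega(d/\log d)$ lower bound for Shannon entropy.

## 5 Related Work

**Factuality of LLMs.** Token entropy is a standard white-box score (Malinin and Gales, 2021; Manakul et al., 2023). Semantic entropy groups answers by meaning (Kuhn et al., 2023). Recent black-box work studies small-sample entropy estimation (McCabe and Huang, 2026) and sequential certification of the modal answer (Ota et al., 2026). Cecere et al. (2025) randomize the temperature to make such scores less sensitive to tuning. Morris et al. (2024) and Carlini et al. (2024) recover hidden logits through a logit-bias control, which we do not need.

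**Entropy Estimation.** The optimal cost from ordinary samples is due to Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Polylogarithmic cost is possible when probabilities can be queried (Batu et al., 2005; Canonne and Rubinfeld, 2014). Annealing algorithms use several temperatures, but observe the energy of each sample (Štefankovič et al., 2009). Our queries reveal only the sampled strings.

Identity (1) is the usual thermodynamic formula for entropy. The closest technique to ours is that of Harvey et al. (2008), who obtain Shannon entropy in data streams by Chebyshev interpolation of moments of order near one. Collision counts are the standard estimator of order-two Rényi entropy (Acharya et al., 2017). What we add is a way to measure the required quantities from tempered text alone, with error logarithmic in the answer length, together with lower bounds against all temperature schedules.

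**Neyman–Pearson Classification.** The calibration rule and its Type I guarantee belong to Tong et al. (2018), and their use for factuality to Nie et al. (2024). We supply the dependence of power on the number of generations.

## 6 Conclusion: Summary and Limitations

**Summary.** Under exact tempered sampling, hiding token probabilities does not hide the token entropy of a low-entropy greedy answer. For a fixed cap and accuracy, polylogarithmically many generations recover it, while a single temperature needs polynomially many. This yields calibrated black-box tests whose power is near-optimal under Condition A, in the range covered by Theorem 4.

**Limitations.** The upper and lower bounds differ by powers of $\log(k\log V)$. The constants are not optimized and we report no experiments, so we claim no gain at budgets such as $k=15$. The method needs fine temperature control and untruncated sampling. It does not speed up the estimation of semantic entropy.

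## A Derivation and Proof

### A.1 Estimating the response

**Lemma 1.** *Let $0<R\le1$ and $0<h\le R/2$. Let $\phi$ be analytic on $|z|\le R$ and real on the real axis. Assume $\phi(0)>0$, $\phi'(0)\ge0$ and $|\phi(z)|\le2\phi(0)$. Let $\hat\phi_j\ge0$ be unbiased for $\phi(t_j)$, with standard deviation at most $\sigma\phi(0)$. Put $D=-\log\phi(0)+\phi'(0)/\phi(0)$, and define $\hat D$ from the $\hat\phi_j$ as in (2). Then*

$$\mathbb E\min\{1,|\hat D-D|\}\le\frac{8r^2}{h}\Big(\sigma+4(h/R)^{r+1}\Big).$$

*Proof.* The rule $\sum_jw_jP(t_j)=P'(0)$ is exact for polynomials $P$ of degree at most $r$. The Lagrange formula shows that $w_j$ has sign $(-1)^{j+1}$. Apply the rule to the degree-$r$ Chebyshev polynomial evaluated at $1-2t/h$. It takes the value $(-1)^j$ at $t_j$ and has derivative $-2r^2/h$ at $0$. Hence

$$\Omega:=\sum_j|w_j|=2r^2/h\ge4/R\ge4.$$

By Cauchy's estimates, $\phi'(0)/\phi(0)\le2/R$. They also show that on $[0,h]$, the degree-$r$ Taylor polynomial of $\phi$ has error at most $b\phi(0)$, where $b=4(h/R)^{r+1}$. Therefore

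$$e_1:=\frac{|\sum_jw_j\hat\phi_j-\phi'(0)|}{\phi(0)}\quad\text{satisfies}\quad\mathbb Ee_1\le\Omega(\sigma+b).$$

Let $e_0=|\hat\phi_0/\phi(0)-1|$. Then $\mathbb Ee_0\le\sigma$, and so $\mathbb P(e_0>1/2)\le2\sigma$. Taking the positive part in (2) cannot increase the error, since $\phi'(0)\ge0$. On the event $e_0\le1/2$ we thus have

$$|\hat D-D|\le2e_0+2e_1+4e_0/R.$$

The expectation in the lemma is at most $4\sigma+2\Omega(\sigma+b)+4\sigma/R\le4\Omega(\sigma+b)$. ∎

**Proof of Theorem 1.** Write $\pi_0=\pi(1)$.

1) Suppose first that $\pi_0<e^{-\theta}/2$. Then $S>\theta$ by (1). Also $\hat S\ge\theta$ unless $\hat\pi_0>e^{-\theta}$. By Chebyshev's inequality, this event has probability at most

$$\min\{1,2e^\theta/m\}\le\sqrt{2e^\theta/m},$$

which is within both claimed bounds.

If $e^{-\theta}/2\le\pi_0<1/k$, then $e^\theta>k/2$ and both bounds are trivial. We may therefore assume $\pi_0\ge\max\{e^{-\theta}/2,1/k\}$.

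2) We next bound the response at complex temperatures. Draw $v_i\sim p_i$ independently, and let $G=-\sum_i\log p_i(v_i)\ge0$. Then

$$\phi(z):=\pi(1+z)=\frac{\pi_0^{1+z}}{\mathbb Ee^{-zG}}.$$

Put $u=1/\Lambda<1$ and $d_i=1-p_i(x_i)$. Note that $\sum_id_i\le\log(1/\pi_0)\le\log k$. Hölder's inequality gives

$$\sum_vp_i(v)^{1-u}\le1+V^ud_i^{1-u}.$$

A second application, now over positions, gives

$$\log\mathbb Ee^{uG}\le V^u\sum_id_i^{1-u}\le(VL)^u\Big(\sum_id_i\Big)^{1-u}\le e\log k.$$

Since $R\le u$, Jensen's inequality yields $\mathbb Ee^{RG}\le e^{e/9}$. For $|z|\le R$ it follows that

$$|\mathbb Ee^{-zG}|\ge2-\mathbb Ee^{RG}>0.64,\qquad|\pi_0^z|\le e^{1/9}<1.12.$$

Thus $\phi$ is analytic on this disc and satisfies $|\phi|\le2\pi_0$.

3) By (1), Lemma 1 applies with $D=S$ and

$$\sigma=\sqrt{2/(m\pi_0)}\le2e^{\theta/2}/\sqrt m.$$

In case (i), $8r^2/h\le C\Lambda\log^3k$, $m\ge k/(C\log k)$ and $(h/R)^{r+1}\le1/k$. In case (ii), $8/h=72k^{1/4}\Lambda\log k$, $m=\lfloor k/2\rfloor$ and $(h/R)^2=k^{-1/2}$. Substituting these values proves both bounds, because capping at $\theta$ cannot increase the error. ∎

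### A.2 Error control

**Proof of Theorem 2.** The score $T$ has no atoms. If $\nu\le n_0$, then $\mathcal R_0(\hat f_\alpha)$ has the law of $1-U_{(\nu)}$, where $U_{(\nu)}$ is an order statistic of $n_0$ uniform variables. Hence

$$\mathbb P(\mathcal R_0(\hat f_\alpha)>\alpha)=\mathbb P(\mathrm{Bin}(n_0,1-\alpha)\ge\nu)\le\delta.$$

Put $a=\sqrt{\log(1/\delta)/(2n_0)}$. Hoeffding's inequality gives $\nu/n_0\le1-\alpha+a+1/n_0$. It also gives $U_{(\nu)}\le\nu/n_0+a$ with probability at least $1-\delta$. Together these prove the second claim.

If $\nu=n_0+1$, then $\mathcal R_0(\hat f_\alpha)=0$ and $\alpha\le a$, so both claims hold. ∎

**Proof of Theorem 3.** Fix calibration data for which $\mathcal R_0(\hat f_\alpha)\ge\alpha-\Delta$.

(i) For each question, $|\hat S\wedge\theta-S\wedge\theta|>\zeta$ has probability at most $\epsilon_k(\theta)/\zeta$. Therefore

$$P_0(\hat S\le s+\zeta)\le P_0(S\le s+2\zeta)+\epsilon_k(\theta)/\zeta<\mathcal R_0(\hat f_\alpha).$$

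The acceptance region and $\{\hat S\le s+\zeta\}$ are both upper sets in the order on $T$, so they are nested. The strict inequality shows that the acceptance region is the larger one. Hence

$$\mathcal R_1(\hat f_\alpha)\le P_1(\hat S>s+\zeta)\le P_1(S>s)+\epsilon_k(\theta)/\zeta.$$

(ii) Let $\hat\eta=g(\hat S\wedge\theta)$ and $\epsilon=\epsilon_k(\theta)+\epsilon_\eta$, so that $\mathbb E|\hat\eta-\eta|\le\epsilon$. We may assume $\epsilon+\Delta\le\alpha(1-p_y)/2$, since otherwise the bound exceeds one.

As $g$ is monotone, there is $\tau\in[0,1]$ with $\hat\eta\ge\tau$ on acceptance and $\hat\eta\le\tau$ on rejection. Thus $\mathbb E[(\hat\eta-\tau)(f_\alpha^*-\hat f_\alpha)]\le0$, and so

$$\mathbb E[(\eta-\tau)(f_\alpha^*-\hat f_\alpha)]\le\epsilon.$$

Substituting $\eta-\tau=(1-\tau)\eta-\tau(1-\eta)$ gives

$$(1-\tau)\,p_y\big(\mathcal R_1(\hat f_\alpha)-\mathcal R_1(f_\alpha^*)\big)\le\epsilon+\Delta.$$

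Finally,

$$(1-p_y)(\alpha-\Delta)\le\mathbb E[(1-\eta)\hat f_\alpha]\le1-\tau+\epsilon.$$

Hence $1-\tau\ge\alpha(1-p_y)/2$, which proves the claim. ∎

### A.3 Lower bounds

A *crowd distribution* gives weight $1$ to the first token $v_0$ in the tie-breaking order. Group $j$ consists of $N_j$ other tokens, each of weight $e^{-\gamma_j}$, where $\gamma_j\ge0$. The groups are placed in the vocabulary uniformly at random, and all remaining tokens have weight zero. The greedy token is always $v_0$.

Write $\mu_j=N_je^{-\gamma_j}$ and $\mu=\sum_j\mu_j$. The entropy is

$$H=\log(1+\mu)+\frac{\sum_j\mu_j\gamma_j}{1+\mu}.\tag{4}$$

At inverse temperature $\beta$, the token $v_0$ has probability $1/(1+Z(\beta))$, where

$$Z(\beta)=\sum_j\mu_je^{(1-\beta)\gamma_j}.$$

In the corresponding *ideal experiment*, each draw equals $v_0$ with this probability. Otherwise it is uniform among the other tokens not yet seen.

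**Lemma 2.** *Suppose every group has at least $N$ tokens. For any adaptive procedure making at most $k'\le N$ draws, the real and ideal transcripts are within total variation distance $k'^2/N$.*

*Proof.* Generate a draw other than $v_0$ by choosing a group and then a uniform member of it. Reveal the vocabulary label of a member when it is first drawn. This label is uniform among the unseen labels other than $v_0$. The two experiments can therefore be coupled until some member is drawn twice. At each draw, this has probability at most $k'/N$. ∎

In both parts of Theorem 4, a question is of *low* or *high* entropy type with probability $1/2$ each, and includes its own random placement of the groups. Let $a_{\rm lo}$ and $a_{\rm hi}$ be a test's acceptance probabilities on the two types. Stopping the test after $k'$ generations changes each by at most $k/k'$, by Markov's inequality. Put $\lambda=\log V$.

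**Proof of Theorem 4(i).**

1) *Construction.* The first token is uniform on $J=\lfloor e^{\theta-4}\rfloor$ tokens, including $v_0$. After $v_0$, the second token has a crowd distribution. All other steps are deterministic. Put

$$a=3\log(k\lambda),\qquad b=\frac{\lambda}{\log\lambda},\qquad\varepsilon=\min\Big\{\frac14,\ c\,b\sqrt{\frac{J}{ka}}\Big\},$$

where $c>0$ is a small constant depending on $\alpha$. Use three groups:

| Group | $N_j$ | $\mu_j$ | Present in |
|---|---|---|---|
| 1 | $\lceil e^a\rceil$ | $1/a$ | both types |
| 2 | $\lceil e^b\rceil$ | $\varepsilon/b$ | high type only |
| 3 | $\lfloor V/2\rfloor$ | $1/\lambda$ | both types |

Group 1 hides group 2 at low temperatures, and group 3 hides it at high temperatures.

For large $V$, we have $3\log\lambda\le a\le4\sqrt\lambda$ and $\varepsilon\ge e^{-\sqrt\lambda}$. Hence, uniformly in $k$ and $\theta$,

$$\gamma_1\sim a,\qquad\gamma_2\sim b,\qquad\gamma_3\sim\lambda.$$

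By (4), the low-type crowd has entropy $2+o(1)$. Adding group 2 raises this by $d=\varepsilon(1+o(1))$. So $S\le\log J+3\le\theta$ on both types, and $\varepsilon/2\le d\le1/2$.

2) *No temperature separates the types well.* Let $Z=Z(\beta)$ for the low type. For the high type it becomes $Z+B$, where $B=\mu_2e^{(1-\beta)\gamma_2}$.

For large $V$ we can write $2\gamma_2=(1-\vartheta)\gamma_1+\vartheta\gamma_3$ with $0\le\vartheta\le3/\log\lambda\le1$. We also have $e^{(1-\beta)\gamma_1}\le aZ$ and $e^{(1-\beta)\gamma_3}\le\lambda Z$. Therefore, for every $\beta$,

$$B^2\le\mu_2^2\,(aZ)^{1-\vartheta}(\lambda Z)^{\vartheta}\le e^3a\,\mu_2^2\,Z.$$

The Kullback–Leibler divergence of $\mathrm{Bern}(1/(1+Z+B))$ from $\mathrm{Bern}(1/(1+Z))$ is at most the corresponding $\chi^2$ divergence. This equals

$$\frac{B^2}{Z(1+Z+B)^2}\le\frac{e^3a\varepsilon^2}{b^2}.$$

A generation reaches the crowd with probability $1/J$ at every temperature. Take $k'=\lceil8k/\alpha\rceil$. By the chain rule, the two ideal transcripts have divergence at most

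$$\frac{k'e^3a\varepsilon^2}{Jb^2}\le\frac{9e^3c^2}{\alpha}.$$

For small $c$, Pinsker's inequality bounds their total variation distance by $\alpha/8$.

Every group has at least $(k\lambda)^3\ge16k'^2/\alpha$ tokens for large $V$. Adding the errors from stopping and from Lemma 2, once for each type, gives

$$|a_{\rm lo}-a_{\rm hi}|\le2\cdot\frac\alpha8+2\cdot\frac\alpha{16}+\frac\alpha8=\frac\alpha2.$$

3) *Loss of power.* Set $\eta=(1+d)/2$ on the low type and $\eta=(1-d)/2$ on the high type. Then $p_y=1/2$ and Condition A$(\theta,0)$ holds.

For any test, power minus Type I error equals $d(a_{\rm lo}-a_{\rm hi})$. A black-box test of level $\alpha$ therefore has power at most $\alpha+\alpha d/2$.

A white-box test can accept the low type with probability $2\alpha$ and always reject the high type. Its Type I error is $\alpha(1-d)$ and its power is $\alpha(1+d)$. So the excess Type II error is at least $\alpha d/2\ge\alpha\varepsilon/4$. Since $J\ge e^{\theta-4}/2$ and $\log\lambda\le\log(k\lambda)$, this is the stated bound. ∎

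**Proof of Theorem 4(ii).** Each type has at most one group. For $\gamma\in\{\lambda/4,\lambda/2,3\lambda/4\}$, put

$$n(\gamma)=8e^\gamma/\gamma,\qquad z(\gamma)=n(\gamma)e^{-\beta\gamma}.$$

By (4), a group with parameter $\gamma$ and size $\lceil n(\gamma)\rceil$ gives entropy $8+o(1)$. Take $k'=\lceil V^{1/18}\rceil$, so that $V^{1/20}/k'\to0$.

*Case $\beta>5/4$.* Give the high type such a group with $\gamma=3\lambda/4$, and give the low type no group. For large $V$, a draw differs from $v_0$ with probability at most $V^{-3/16}$. Hence $|a_{\rm lo}-a_{\rm hi}|=o(1)$.

*Case $\beta\le5/4$.* Observe that

$$z(\lambda/4)\,z(3\lambda/4)=\tfrac43\,z(\lambda/2)^2.$$

If $\gamma$ minimizes $z$ and $\gamma'$ maximizes it over the three values, then $z(\gamma)/z(\gamma')\le\sqrt3/2$. Give the high type parameter $\gamma$ and size $\lceil n(\gamma)\rceil$. Give the low type parameter $\gamma'$ and size $\lceil n'\rceil$, where

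$$n'=n(\gamma')\,\frac{z(\gamma)}{z(\gamma')}=n(\gamma)\,e^{\beta(\gamma'-\gamma)}.$$

By (4), the low type has entropy at most $4\sqrt3+o(1)<7$.

Both groups are large. If $\gamma'>\gamma$, then $n'\ge n(\gamma)$. If $\gamma'<\gamma$, then

$$\frac{z(\gamma)}{z(\gamma')}=\frac{\gamma'}{\gamma}\,e^{(1-\beta)(\gamma-\gamma')}\ge\frac{V^{-1/8}}3.$$

Since $n(\cdot)\ge8V^{1/4}/\lambda$, both sizes are at least $N=V^{1/8}/\lambda$.

Before rounding, $Z(\beta)=z(\gamma)$ for both types. After rounding, their probabilities of $v_0$ differ by at most $1/N$. Lemma 2 now gives

$$|a_{\rm lo}-a_{\rm hi}|\le\frac{2V^{1/20}}{k'}+\frac{2k'^2+k'}{N}=o(1).$$

In both cases, for large $V$, the two entropies lie below $9$ and differ by more than $1$. Set $\eta=1$ on the low type and $\eta=0$ on the high type. Then Condition A$(9,0)$ holds and the oracle has power one. A black-box test has Type I error $a_{\rm hi}$ and power $a_{\rm lo}$, which proves the claim. ∎

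### A.4 Diffuse distributions

**Proof of Theorem 5.** Let $\psi(\beta)=\log\sum_vp(v)^\beta$. Then

$$H(p_\beta)=\psi(\beta)-\beta\psi'(\beta),\qquad\log K(\beta)=\psi(2\beta)-2\psi(\beta).$$

These formulas give (3). Since $\psi$ is convex, $K$ is nondecreasing.

Let $D_l$ denote either side of (3) at $\beta=2^l$, and put $r=\lceil\log_2k\rceil$. Telescoping gives

$$H(p)=\sum_{l=0}^{r-1}2^{-l-1}D_l+2^{-r}H(p_{2^r}),\tag{5}$$

and the last term is at most $(\log V)/k$.

Fix $l$. Put $\rho=p_{2^l}$, $G=-\log\rho(v)$ and $\phi(z)=K(2^l(1+z))$. With $\rho_2\propto\rho^2$,

$$\frac{\phi(z)}{\phi(0)}=\frac{\mathbb E_{\rho_2}e^{-2zG}}{(\mathbb E_\rho e^{-zG})^2}.$$

Hölder's inequality gives $\mathbb E_\rho e^{G/\log V}\le e$. The same bound holds under $\rho_2$, which reweights $\rho$ by a decreasing function of $G$. For $|z|\le R:=1/(8\log V)$, Jensen's inequality therefore gives

$$\Big|\frac{\phi(z)}{\phi(0)}\Big|\le\frac{e^{1/4}}{(2-e^{1/8})^2}<2.$$

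Take $h=R/2$, and draw $m=\lfloor k/(r(r+1))\rfloor$ generations at each $\beta=2^l(1+t_j)$. We may assume $m\ge2$ and $m\|p\|_2\ge1$, since otherwise the claimed bound is trivial.

The fraction of colliding pairs is unbiased for $K(\beta)$. Its variance is at most

$$\frac{4\|p_\beta\|_3^3}{m}+\frac{2K(\beta)}{m(m-1)}\le\frac{4K(\beta)^{3/2}}m+\frac{4K(\beta)}{m^2}.$$

Here $K(\beta)\le2\phi(0)$ and $\phi(0)\ge K(1)=\|p\|_2^2$. So Lemma 1 applies with $\sigma^2=C/(m\|p\|_2)$, and it yields estimates $\hat D_l$ with

$$\mathbb E\min\{1,|\hat D_l-D_l|\}\le C\,\frac{\log V\,\log^3k}{\sqrt{k\|p\|_2}}.$$

Set $\hat H=\sum_{l<r}2^{-l-1}\hat D_l$. Summing the $r$ error bounds and using (5) proves the upper bound.

For the lower bound, put $N=\lfloor V/3\rfloor$. Compare one-group crowds with $\gamma=0$ and sizes $N-1$ and $3N-1$. They are uniform at every temperature, and their entropies differ by $\log3>1$. By Lemma 2, for $k\le N-1$ their transcripts are within total variation distance $2k^2/(N-1)+k/N$. An estimator with the stated accuracy forces this distance to be at least $1/3$. Hence $k=\Omega(\sqrt V)$. ∎
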